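\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\OT}{OT}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Rates of Stochastic Optimization for\\ Regularized Wasserstein Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularized Wasserstein estimator summarizes a distribution by a measure on $J$ points. It minimizes an entropic transport cost with parameter $\varepsilon$, plus a relative entropy with weight $\eta$. The stochastic dual method of Ballu, Berthet and Bach computes it from samples when $\eta>\varepsilon$, with Kullback-Leibler error $O(\log t/t)$ and a constant that is exponential in $1/\varepsilon$. We give a one-pass primal algorithm whose expected error after $t$ samples is at most $30J/t$ for all $\eta\geq\varepsilon$, whatever the cost, the prior and the input distribution. For bounded costs, the time of a step is logarithmic in $J$. An implicit variant has $\chi^2$ error at most $(J-1)/t$, which is exactly the minimax risk. We also cover $\eta<\varepsilon$. For all $\varepsilon,\eta>0$, the minimax rate over all costs is $\max\{1,\varepsilon/\eta\}J/n$ with $n$ samples, and $\max\{1,\varepsilon/\eta\}J^2/T$ with $T$ evaluations of the cost. In contrast, if the estimator is confined to a mixture model, a fast rate must have an exponential constant.
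\end{abstract}

\section{Introduction}

Optimal transport compares two probability measures through a cost between their points. Since the work of \citet{cuturi2013}, it is often used with an entropic penalty, and the resulting loss $\OT_\varepsilon$ can be evaluated from samples by stochastic methods \citep{genevay2016}. Fitting a measure $\nu$ to data requires more, as the loss must then be minimized in $\nu$.

\citet{ballu2020} showed that sampling and minimization can be carried out together. They consider
\begin{equation}\label{problem}
\nu^*=\arg\min_{\nu}\ \OT_\varepsilon(\mu,\nu)+\eta\KL(\nu,\beta),
\end{equation}
where $\mu$ has $I$ atoms and the prior $\beta$ has $J$ atoms, and they run stochastic gradient ascent on a dual problem, reading one cost entry per step. For $\eta>\varepsilon$, their main theorem bounds $\E\KL(\nu^*,\nu^T)$ by a multiple of $(1+\log T)/T$. The multiple contains the factor $\max\{I,J\}^2e^{4R/\varepsilon}$, where $R$ is the range of the cost. It comes from the strong convexity constant of the dual, and it makes the bound uninformative for small $\varepsilon$.

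Later work has treated several neighbouring problems. \citet{chizat2023} studies barycenters with the same two penalties and a continuous prior. He proves an estimation rate $\eta^{-1}(1+\varepsilon^{-d/2})n^{-1/2}$ in relative entropy in dimension $d$, and shows that $\eta=\varepsilon/2$, a value outside the range above, removes the leading bias. \citet{chizat2023b} compute these barycenters by damped Sinkhorn iterations. For balanced transport, \citet{gonzalez2026} prove parametric rates for semi-discrete potentials, and \citet{lee2026} analyze a stochastic Sinkhorn method for known discrete marginals. Problem \eqref{problem} with $\eta>\varepsilon$ is also a transport problem with one relaxed marginal. For such unbalanced problems, \citet{andrade2026} prove sample bounds through a strong convexity constant that is again exponentially small. The closest stochastic result is due to \citet{genans2026}, who obtains an objective gap $O(J/(\varepsilon t))$ for averaged gradient descent. It requires nearly uniform weights and a $\chi^2$ penalty, since the relative entropy does not give a uniformly strongly convex dual. We know of no earlier $1/t$ rate for \eqref{problem} that is uniform in the cost, and of no lower bound on the number of cost evaluations.

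In this work, we solve a fixed-point equation for $\nu^*$ by stochastic approximation. The equation pulls the iterates towards $\nu^*$ in relative entropy, globally, at a rate $\min\{1,\eta/\varepsilon\}$ in which the cost does not appear. For $\eta\geq\varepsilon$ we obtain
\[
\E\KL(\nu^*,\nu^t)\leq \frac{30J}{t+1}
\]
after $t$ samples. In terms of the number $T$ of cost evaluations, the error is at most $30J\min\{J,e^{R/\varepsilon}\}/T$. At $\eta=2\varepsilon$, the choice of \citet{ballu2020}, we show that no algorithm does better, up to a universal constant, as soon as $e^{R/\varepsilon}\geq2$. We also find the minimax rate over all costs for every $\varepsilon,\eta>0$. Its dependence on the regularization changes when $\eta$ falls below the order of $\varepsilon$.

Our first algorithm belongs to the family of online EM \citep{cappe2009} and predictive recursion, for which relative entropy is a known Lyapunov function \citep{tokdar2009}. That such updates can be analyzed without bounded likelihood ratios was shown by \citet{orseau2017}, at a square-root rate. The contraction, and the pseudo-counts that turn it into a uniform $1/t$ rate, are the new ingredients here.

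\section{Problem Description}

\paragraph{Definitions.}
Let $\mu$ be a probability measure on an arbitrary measurable space, and let $I\leq\infty$ be the size of its support. Let $\beta$ be a probability measure with positive weights on $\{y_1,\dots,y_J\}$, with $J\geq2$. We identify probability measures on this set with points of the simplex $\Delta$. Each function $c_j=c(\cdot,y_j)$ is real-valued and $\mu$-integrable. For $\varepsilon>0$,
\[
\OT_\varepsilon(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi+\varepsilon\KL(\pi,\mu\otimes\nu),
\]
where $\Pi(\mu,\nu)$ is the set of couplings. We take $\eta>0$, and the minimum in \eqref{problem} is over all of $\Delta$, except in Proposition~\ref{mixture}. A bounded cost is shifted so as to take values in $[0,R]$; for an unbounded cost we put $R=\infty$. Throughout,
\[
r=\eta/\varepsilon,\qquad \rho=\min\{1,r\},\qquad \kappa=e^{R/\varepsilon}.
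\]
We write $\chi^2(v,\nu)=\sum_j(v_j-\nu_j)^2/\nu_j$. Powers, quotients and logarithms of vectors are taken coordinatewise.

\paragraph{Learning problem.}
The measure $\mu$ is unknown, and $X,X_1,X_2,\dots$ are independent with law $\mu$. We count two resources. In the \emph{sample model}, an estimator observes $X_1,\dots,X_n$. In the \emph{query model}, an algorithm adaptively chooses pairs $(i,j)$ and receives $c_j(X_i)$, with at most $T$ queries in expectation. It may also test two samples for equality, but learns nothing else about them. The algorithm of \citet{ballu2020} is of this type, with one query per step.

\section{Fixed-point formulations}

For a positive vector $v\in\mathbb{R}^J$, define $p(x,v)\in\Delta$ by
\begin{equation}\label{kernel}
p_j(x,v)=\frac{\beta_j^{r}v_j^{1-r}e^{-c_j(x)/\varepsilon}}{\sum_k\beta_k^{r}v_k^{1-r}e^{-c_k(x)/\varepsilon}}.
\end{equation}
This vector is unchanged if $v$ is multiplied by a constant. The next statement is the optimality condition of \citet[Theorem 2.5]{chizat2023} for a single marginal, written in our setting. Proofs for this section are in the appendix.

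\begin{prop}[Fixed point]\label{fixed}
Problem \eqref{problem} has a unique solution $\nu^*$. It is the only positive vector in $\Delta$ such that $\nu^*=\E\,p(X,\nu^*)$.
\end{prop}

We write $p^*(x)=p(x,\nu^*)$ and
\[
D=\E\,\chi^2(p^*(X),\nu^*).
\]
The optimal plan is $\mu(dx)p^*(x)$, and $D$ is its $\chi^2$ divergence from the product of its marginals. From \eqref{kernel},
\begin{equation}\label{tilt}
p_j(x,v)=\frac{p^*_j(x)z_j^{1-r}}{\ip{p^*(x)}{z^{1-r}}},\qquad z=v/\nu^*.
\end{equation}
Thus the cost and the prior act only through a random probability vector $p^*(X)$ with mean $\nu^*$.

\begin{prop}\label{basic}
The following properties hold.
\begin{enumerate}
\item For every positive $v\in\Delta$,
\begin{equation}\label{drift}
\E\log\ip{p(X,v)}{\nu^*/v}\geq\rho\KL(\nu^*,v).
\end{equation}
\item Suppose $r<1$. For a positive vector $v$ and $z=v/\nu^*$, let
\[
Q(x,v)=-r\ip{p^*(x)}{\log z}-\log\ip{p^*(x)}{z^{1-r}}.
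\]
Then $Q(x,v)\leq\log\ip{p(x,v)}{\nu^*/v}$, and
\[
\E\,Q(X,v)\geq r\KL(\nu^*,v/\|v\|_1)-\log\|v\|_1.
\]
\item The ratio of any two coordinates of $\nu^*/\beta$ is at most $e^{R/\eta}$. Moreover, $D\leq\min\{I,J,\kappa\}-1$.
\end{enumerate}
\end{prop}

\section{Stochastic Optimization Methods}

Proposition~\ref{fixed} suggests assigning each new sample to the points $y_j$ according to $p(X,\nu^t)$, and averaging the assignments. Algorithm~\ref{alg} does so with polynomially growing weights $\omega_t$, as in \citet{lacoste2012}. It adds to every coordinate a pseudo-count of the order of the next weight, so that one sample cannot change a coordinate by more than a constant factor.

\begin{algorithm}[ht]
\caption{Online fixed-point iteration}\label{alg}
\begin{algorithmic}
\STATE Set $N^0=\beta$ and $W_0=1$.
\FOR{$t=0,1,2,\dots$}
\STATE $h_t=\dfrac{8}{3\rho(t+2)}$, \quad $\omega_t=h_tW_t$, \quad $\sigma_t=2^{\lceil\log_2\omega_t\rceil}$.
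\STATE The current estimate is $\nu^t=\dfrac{N^t+\frac32\sigma_t\one}{W_t+\frac32J\sigma_t}$.
\STATE Draw $X_{t+1}$, then $q^t\in\Delta$ with conditional mean $p(X_{t+1},\nu^t)$.
\STATE $N^{t+1}=N^t+\omega_tq^t$, \quad $W_{t+1}=W_t+\omega_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The memory is $O(J)$, and the weights depend only on $\rho$. Since
\begin{equation}\label{weights}
\frac{\omega_{t+1}}{\omega_t}=\frac{t+2+8/(3\rho)}{t+3}\geq1,
\end{equation}
the sequence $\sigma_t$ is nondecreasing. It changes $O(\rho^{-1}\log(t+1))$ times in the first $t$ steps.

\paragraph{Dense steps.}
The choice $q^t=p(X_{t+1},\nu^t)$ uses $J$ queries and $O(J)$ arithmetic operations. It needs no bound on the cost.

\paragraph{Sparse steps.}
If $R<\infty$, propose an index $j$ with probability proportional to $\beta_j^r(N^t_j+\frac32\sigma_t)^{1-r}$, and accept it with probability $e^{-c_j(X_{t+1})/\varepsilon}$. Repeat until an index is accepted, and let $q^t$ be the corresponding basis vector. This has the required mean and uses at most $\kappa$ queries in expectation. We keep the proposal weights in a binary tree of partial sums, which is rebuilt only when $\sigma_t$ changes, and we form $\nu^t$ only on output. The expected number of operations for $t$ steps is
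\[
O\big(\kappa t\log J+\rho^{-1}J\log(t+1)\big).
\]

\paragraph{Implicit steps.}
Suppose $r\geq1$. Let $\bar g=(r-1)\kappa^{-2}e^{-2R/\eta}$, with $\bar g=0$ if $R=\infty$, and fix $g\in[0,\bar g]$. Our second method starts from $\nu^0=\beta$ and solves
\begin{equation}\label{implicit}
\nu^t=(1-\gamma_t)\nu^{t-1}+\gamma_t\,p(X_t,\nu^t),\qquad \gamma_t=\frac1{t+g(t-1)}.
\end{equation}
The choice $g=0$ is always allowed and requires no tuning. Equation \eqref{implicit} is the optimality condition, at $q=p(X_t,\nu^t)$, of the strictly convex problem
\[
\min_{q\in\Delta}\ \ip{c(X_t)}{q}+\varepsilon\KL(q,\beta)+\frac{\eta-\varepsilon}{\gamma_t}\KL\big((1-\gamma_t)\nu^{t-1}+\gamma_tq,\beta\big).
\]
Its minimizer is interior, so \eqref{implicit} has a unique positive solution. A step uses $J$ queries, and we assume that it is solved exactly. This is an instance of implicit stochastic approximation \citep[see][]{toulis2017}.

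\paragraph{Weak outer regularization.}
For $r\leq1/2$ we also use a batch estimator, which needs $nJ$ queries:
\begin{equation}\label{batch}
\hat\nu^n=\frac{N}{n+3J},\qquad\text{where}\quad N=3\cdot\one+\sum_{i=1}^np(X_i,N).
\end{equation}
In the variable $\theta=N^{1-r}$, this equation says that the gradient of
\[
\sum_{i=1}^n\log\ip{\beta^re^{-c(X_i)/\varepsilon}}{\theta}+3\sum_j\log\theta_j-(1-r)\sum_j\theta_j^{1/(1-r)}
\]
vanishes. The function is strictly concave on the positive orthant, and tends to $-\infty$ at its boundary and at infinity. Hence $N$ exists and is unique.

\section{Results}

\subsection{Convergence bounds}

The first theorem is our main result. The second replaces $J$ by the quantity $D$ of the instance, and the third improves the dependence on $r$ when $r$ is small.

\begin{thm}\label{thm1}
For all $\varepsilon,\eta>0$ and $t\geq1$, Algorithm~\ref{alg} with dense or sparse steps satisfies
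\[
\E\KL(\nu^*,\nu^t)\leq\frac{30J}{\rho^2(t+1)}.
\]
\end{thm}

\begin{thm}\label{thm2}
For $\eta\geq\varepsilon$ and $t\geq1$, the iterates \eqref{implicit} satisfy
\[
\E\,\chi^2(\nu^t,\nu^*)\leq\frac{D}{(1+g)^2t}\leq\frac{\min\{I,J,\kappa\}-1}{t}.
\]
If $R<\infty$, they also satisfy
\[
\E\KL(\nu^*,\nu^t)\leq\Big(\frac12+\frac{2R}{\eta}\Big)\frac{D}{(1+g)^2t}.
\]
\end{thm}

\begin{thm}\label{thm3}
For $\eta\leq\varepsilon/2$ and $n\geq1$, the estimator \eqref{batch} satisfies
\[
\E\KL(\nu^*,\hat\nu^n)\leq\frac{36J}{r(n+1)}.
\]
\end{thm}

Each theorem rests on one lemma, proved in the appendix.

\begin{lem}\label{potential}
In Algorithm~\ref{alg}, let $\mathcal F_t$ be the history of the first $t$ steps, and put
\[
K_t=\KL(\nu^*,\nu^t),\qquad U_t=\sum_j\nu^*_j\log\frac{\nu^*_jW_t}{N^t_j+\sigma_t}.
\]
Then $K_t-3Jh_t\leq U_t\leq\frac43K_t$, and
\[
\E[U_{t+1}\mid\mathcal F_t]\leq U_t-\rho h_tK_t+3Jh_t^2.
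\]
\end{lem}

\begin{lem}\label{monotone}
For the iterates \eqref{implicit}, the vector $z=\nu^t/\nu^*$ has coordinates in $[e^{-2R/\eta},e^{2R/\eta}]$, and
\[
\ip{p(X_t,\nu^t)-p^*(X_t)}{z}\leq-\bar g\,\chi^2(\nu^t,\nu^*).
\]
\end{lem}

\begin{lem}\label{stability}
Let $r\leq1/2$. Let $N$ and $N^+$ solve \eqref{batch} for the first $n$ and the first $n+1$ samples, and let $d=(N/N^+)^{1-r}-\one$. Then $\|d\|_\infty\leq1/2$, and there is a random variable $\ell\geq0$ with $\E\ell\leq J/(n+1)$ such that
\[
|\ip{p(X_{n+1},N^+)}{d}|\leq\tfrac32\ell,\qquad \sum_j(2+rN^+_j)d_j^2\leq\tfrac94\ell.
\]
\end{lem}

We also use the following consequence of Jensen's inequality. For positive $v\in\Delta$ and any vector $\lambda$,
\begin{equation}\label{dv}
\ip{\nu^*}{\lambda}\leq\KL(\nu^*,v)+\log\ip{v}{e^\lambda}\leq\KL(\nu^*,v)+\ip{v}{e^\lambda-\one}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm1}]
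Since $\frac34\rho h_t=2/(t+2)$, Lemma~\ref{potential} gives
\[
\E U_{t+1}\leq\frac{t}{t+2}\E U_t+\frac{64J}{3\rho^2(t+2)^2}.
\]
Multiplying by $(t+1)(t+2)$ and summing yields $\E U_t\leq64J/(3\rho^2(t+1))$ for $t\geq1$. Finally $K_t\leq U_t+8J/(\rho(t+2))$, and $64/3+8<30$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Use the Euclidean norm $\|u\|^2=\sum_ju_j^2/\nu^*_j$. Let $u^t=\nu^t-\nu^*$ and $\xi^t=p^*(X_t)-\nu^*$. Then
\[
u^t=(1-\gamma_t)u^{t-1}+\gamma_t\xi^t+\gamma_t\big(p(X_t,\nu^t)-p^*(X_t)\big).
\]
Take the associated inner product with $u^t$. By Lemma~\ref{monotone}, the last term contributes at most $-\gamma_tg\|u^t\|^2$. The Cauchy-Schwarz inequality gives
\[
(1+\gamma_tg)\|u^t\|\leq\|(1-\gamma_t)u^{t-1}+\gamma_t\xi^t\|.
\]
Now $1+\gamma_tg=t(1+g)\gamma_t$ and $1-\gamma_t=(t-1)(1+g)\gamma_t$. The vector $\xi^t$ is centered and independent of $u^{t-1}$, and $\E\|\xi^t\|^2=D$. Therefore
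\[
t^2\E\|u^t\|^2\leq(t-1)^2\E\|u^{t-1}\|^2+D/(1+g)^2.
\]
Summing and using Proposition~\ref{basic} proves the first claim.

For the second, write $\KL(\nu^*,\nu^t)=\sum_j\nu^*_j\psi(z_j)$ with $\psi(z)=z-1-\log z$. For $z\geq1$ we have $\psi(z)\leq(z-1)^2/2$. For $z<1$ we have
\[
\psi(z)=\sum_{k\geq2}\frac{(1-z)^k}{k}\leq(1-z)^2\Big(\frac12+\log\frac1z\Big).
\]
It remains to apply the lower bound on $z$ in Lemma~\ref{monotone}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
We follow the leave-one-out method used for exp-concave losses by \citet{koren2015} and \citet{mourtada2022}, and apply it to the function $Q$ of Proposition~\ref{basic}. Write $X=X_{n+1}$, $K=\E\KL(\nu^*,\hat\nu^n)$ and $A=J/(r(n+1))$. The number $K$ is finite because $N_j\geq3$. As $N$ is independent of $X$,
\[
\E\,Q(X,N)\geq rK-\log(n+3J).
\]
By exchangeability, Jensen's inequality and $\sum_{i\leq n+1}p(X_i,N^+)\leq N^+$,
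\[
\E\,Q(X,N^+)\leq\E\log\Big(\frac1{n+1}\sum_{i=1}^{n+1}\ip{p(X_i,N^+)}{\nu^*/N^+}\Big)\leq-\log(n+1).
\]
We have $-\log(1+x)\leq\frac32|x|$ for $|x|\leq\frac12$, so Lemma~\ref{stability} gives
\begin{align*}
Q(X,N)-Q(X,N^+)&=-\frac r{1-r}\ip{p^*(X)}{\log(\one+d)}-\log\big(1+\ip{p(X,N^+)}{d}\big)\\
&\leq3r\ip{p^*(X)}{|d|}+\tfrac94\ell.
\end{align*}
Let $\lambda_j=1/(1+rN_j)\leq1$. Since $N_j\leq\frac94N^+_j$, we have $1/(2+rN_j^+)\leq\frac94\lambda_j$. By Cauchy-Schwarz,
\[
\ip{p^*(X)}{|d|}\leq\tfrac94\sqrt{\ell\,\ip{p^*(X)}{\lambda}}.
\]
Independence, \eqref{dv} and $e^{\lambda_j}-1\leq2\lambda_j$ give $\E\ip{p^*(X)}{\lambda}\leq K+2A$. Moreover $\E\ell\leq rA$ and $\log\frac{n+3J}{n+1}\leq3rA$. Combining these bounds and dividing by $r$,
\[
K\leq\tfrac{21}4A+\tfrac{27}4\sqrt{rA(K+2A)}\leq\tfrac{21}4A+\tfrac12(K+2A)+\tfrac{729}{32}rA.
\]
With $r\leq1/2$, this implies $K\leq36A$.
\end{proof}

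\begin{rem}
We compare with Theorem 5.1 of \citet{ballu2020} at the same number $T$ of queries, taken to be a multiple of $J$. Let $w=\min_{i,j}\{\mu_i,\beta_j\}\leq1/\max\{I,J\}$ and $m=\|\log(\nu^*/\beta)\|_\infty$. For $r>1$, their bound reads
\begin{equation}\label{old}
\frac{34\,e^{4m}\kappa^4}{(r-1)^2w^2}\,\frac{1+\log T}{T}.
\end{equation}
The arXiv statement has an additional factor $\eta-\varepsilon$. We omit it, because a common rescaling of $c,\varepsilon,\eta$ changes that factor and leaves the error unchanged. If $r-1\leq\kappa^2$, the bound $30J\min\{J,\kappa\}/T$ from Theorem~\ref{thm1} is smaller than \eqref{old}. If $r-1>\kappa^2$, then $R/\eta\leq1/(2e)$, and Theorem~\ref{thm2} with $g=\bar g$ gives $2\kappa^4JD/((r-1)^2T)$, which is again smaller. So \eqref{old} is improved for every $\eta>\varepsilon$.
\end{rem}

\subsection{Lower bounds}

Fix $J,\varepsilon,\eta$ and $R<\infty$. Let $\mathcal R(T)$ be the minimax value of $\E\KL(\nu^*,\hat\nu)$ in the query model, over all $\mu$, $\beta$ and costs with values in $[0,R]$. The results below are proved in the appendix.

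\begin{thm}\label{thm4}
Suppose $\kappa\geq2$ and $T\geq J$, and let $L=\min\{\kappa,\rho J\}$. For a universal constant $c_0>0$,
\[
\frac{c_0}{r^2}\min\Big\{\rho^2,\frac{JL}T\Big\}\leq\mathcal R(T)\leq\frac{60JL}{\rho^2T}.
\]
If $r\geq1$ and $\kappa\geq rJ$, then also $\mathcal R(T)\geq c_0\min\{r^{-2},J^2/T\}$. Both lower bounds hold in the sample model with $T=nJ$.
\end{thm}

\paragraph{Matching rates.}
Up to universal constants, and for $T$ and $n$ large enough, Theorem~\ref{thm4} has two consequences. For $\eta\leq2\varepsilon$ and any $\kappa\geq2$, the minimax rate is $JL/(\rho^2T)$. For any $\varepsilon,\eta>0$ and $\kappa\geq\max\{2,rJ\}$, the rates in the two models are
\[
\max\Big\{1,\frac\varepsilon\eta\Big\}\frac{J^2}T\qquad\text{and}\qquad\max\Big\{1,\frac\varepsilon\eta\Big\}\frac Jn.
\]
In the second regime, reading one cost entry per sample therefore brings no worst-case gain over reading all $J$. For the $\chi^2$ loss, the constant in Theorem~\ref{thm2} is also optimal.

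\begin{prop}\label{exact}
For $\eta\geq\varepsilon$ and $n\geq1$, the minimax value of $\E\chi^2(\hat\nu,\nu^*)$ in the sample model, over all $\mu$, $\beta$ and bounded costs, equals $(J-1)/n$.
\end{prop}

\paragraph{Mixture models.}
\citet{ballu2020} also allow $\nu$ to be restricted to the convex hull of given measures. Theorem~\ref{thm1} has no analogue there, even for two components.

\begin{prop}\label{mixture}
Suppose $8(\varepsilon+\eta)\leq R<\infty$ and $1\leq n\leq\kappa/16$. There is a problem with $I=2$, $J=4$, a uniform prior, and $\nu$ restricted to a segment, in which every estimator based on $n$ samples has $\E\KL(\nu^*,\hat\nu)\geq1/(512\sqrt n)$ for some $\mu$.
\end{prop}

Hence a bound $C(1+\log n)/n$ that holds for all segments needs $C$ of order at least $\sqrt\kappa/\log\kappa$.

\section{Conclusion}

The regularized Wasserstein estimator on a fixed finite support can be computed in one pass, with an error that does not depend on the cost, the prior or the input measure. For $\eta\geq\varepsilon$ it does not depend on the regularization either, and its order is that of estimating a multinomial distribution. Two gaps remain. When $r$ is large and $\kappa<rJ$, our bounds on $\mathcal R(T)$ differ by a factor $r^2$. When $r$ is small, we reach the rate $J/(rn)$ only with a batch estimator, and our one-pass bound is larger by a factor $1/r$.

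\appendix
\section{Proofs of technical results}

\begin{proof}[Proof of Proposition~\ref{fixed}]
We first find a positive fixed point. For $r=1$, take $\E\,p(X,\beta)$. For $r\neq1$, let
\[
\Lambda(v)=\E\log\sum_j\beta_j^rv_j^{1-r}e^{-c_j(X)/\varepsilon}.
\]
If $r>1$, then $\Lambda$ tends to $+\infty$ at the boundary of $\Delta$ and has an interior minimizer. If $r<1$, it is continuous on $\Delta$ and has a maximizer. This maximizer is interior: moving a fraction $h$ of the mass to an empty coordinate loses $O(h)$ and, by Fatou's lemma, gains at least a positive multiple of $h^{1-r}$ for small $h$. Since $\partial_j\Lambda(v)=(1-r)\E p_j(X,v)/v_j$, an interior extremum makes $\E p(X,v)$ proportional to $v$, hence equal to it.

Now let $v\in\Delta$ be any positive fixed point, and let $Z(x)$ be the denominator in \eqref{kernel}. A plan with first marginal $\mu$ is a kernel $q(x)\in\Delta$, with second marginal $\bar q=\E q(X)$. Substituting
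\[
c(x)=-\varepsilon\log p(x,v)+\eta\log\beta+(\varepsilon-\eta)\log v-\varepsilon\log Z(x)\one
\]
shows that its objective value $\E\ip{c(X)}{q(X)}+\varepsilon\E\KL(q(X),\bar q)+\eta\KL(\bar q,\beta)$ equals
\[
\varepsilon\E\KL(q(X),p(X,v))+(\eta-\varepsilon)\KL(\bar q,v)-\varepsilon\E\log Z(X).
\]
By joint convexity of $\KL$, this is at least $\eta\KL(\bar q,v)-\varepsilon\E\log Z(X)$. The kernel $p(\cdot,v)$ has value $-\varepsilon\E\log Z(X)$, so $v$ is the unique solution of \eqref{problem}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{basic}]
Write $p^*$ for $p^*(X)$. By \eqref{tilt},
\[
\ip{p(X,v)}{\nu^*/v}=\ip{p^*}{z^{-r}}/\ip{p^*}{z^{1-r}}.
\]
If $r\geq1$, both $z^{1-r}$ and $z^{-1}$ are nonincreasing in $z$. By Chebyshev's association inequality, the ratio is at least $\ip{p^*}{z^{-1}}$. Its logarithm is then at least $-\ip{p^*}{\log z}$, which has mean $\KL(\nu^*,v)$ for $v\in\Delta$.

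If $r<1$, the inequality $\log\ip{p^*}{z^{-r}}\geq-r\ip{p^*}{\log z}$ gives the upper bound on $Q$. Two applications of Jensen's inequality give
\[
\E\log\ip{p^*}{z^{1-r}}\leq\log\ip{\nu^*}{z^{1-r}}\leq(1-r)\log\|v\|_1.
\]
Also $-\ip{\nu^*}{\log z}=\KL(\nu^*,v/\|v\|_1)-\log\|v\|_1$. This proves item 2, and with it the remaining case of item 1.

For item 3, note that $1+D=\sum_j\E[(p^*_j)^2]/\nu^*_j$. This is at most $J$ since $p^*_j\leq1$. It is at most $I$ since $\mu(\{x\})p^*_j(x)\leq\nu^*_j$. Suppose $R<\infty$, let $b_j=(\beta_j/\nu^*_j)^r$, and let $Z$ be the denominator in \eqref{kernel} at $\nu^*$. Then $p^*_j/\nu^*_j=b_je^{-c_j/\varepsilon}/Z$ has mean one, so $1\leq b_j\E[1/Z]\leq\kappa$. This bounds the ratios of $\nu^*/\beta$ by $\kappa^{1/r}=e^{R/\eta}$, and gives $1+D\leq\max_jb_j\,\E[1/Z]\leq\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{potential}]
We drop the index $t$ where possible. Let $S=1+\frac32J\sigma/W$. Then $S\leq1+3Jh$ and $N_j+\frac32\sigma=SW\nu^t_j$. With $x_j=\sigma/(2(N_j+\sigma))\leq1/2$,
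\[
U_t=K_t-\log S+\ip{\nu^*}{\log(\one+x)}.
\]
The lower bound on $U_t$ follows. For the upper bound, observe that
\[
(1+x_j)^3-1\leq6x_j,\qquad SW\nu^t_jx_j=\tfrac\sigma2(1+x_j)\leq\tfrac34\sigma.
\]
So \eqref{dv} with $\lambda=3\log(\one+x)$ gives
\[
3\ip{\nu^*}{\log(\one+x)}\leq K_t+\frac{9J\sigma}{2SW}=K_t+\frac{3(S-1)}S\leq K_t+3\log S,
\]
and $U_t\leq\frac43K_t$.

Next, $\sigma_{t+1}\geq\sigma_t$ by \eqref{weights}. We use $\log(1+u)\geq u/(1+u/2)$ for $u\geq0$, and $\omega q_j\leq\sigma$, to get
\begin{align*}
U_{t+1}-U_t&\leq\log(1+h)-\sum_j\nu^*_j\log\Big(1+\frac{\omega q_j}{N_j+\sigma}\Big)\\
&\leq h-\sum_j\frac{\nu^*_j\,\omega q_j}{N_j+\frac32\sigma}=h-\frac hS\ip{q}{\nu^*/\nu^t}.
\end{align*}
By \eqref{drift} and Jensen's inequality, the last inner product has conditional mean at least $e^{\rho K_t}$. We conclude with $e^{\rho K_t}/S\geq1+\rho K_t-\log S$ and $\log S\leq3Jh$.
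\end{proof}

\begin{proof}[Proof of Lemma~\ref{monotone}]
For $0\leq u\leq r-1$, let $P_u\in\Delta$ be proportional to $p^*(X_t)z^{-u}$. By \eqref{tilt}, this path joins $p^*(X_t)$ to $p(X_t,\nu^t)$. Differentiation gives
\begin{equation}\label{cov}
\frac{d}{du}\ip{P_u}{z}=-\frac12\sum_{j,k}P_{u,j}P_{u,k}(z_j-z_k)(\log z_j-\log z_k)\leq0.
\end{equation}
This settles the case $R=\infty$.

Let $R<\infty$ and $A=\kappa^{1/r}=e^{R/\eta}$. Call \emph{spread} of a positive vector the largest ratio of two of its coordinates. We show by induction that $f^t=\nu^t/\beta$ has spread at most $A$. This is clear for $t=0$. Suppose $f^t_j>Af^t_k$, and let $q=p(X_t,\nu^t)$. By \eqref{kernel},
\[
\frac{q_j/\beta_j}{q_k/\beta_k}\leq A^{1-r}\kappa=A.
\]
But $f^t$ is a convex combination of $f^{t-1}$ and $q/\beta$, so $f^t_j\leq Af^t_k$, a contradiction.

By Proposition~\ref{basic}, $f^*=\nu^*/\beta$ also has spread at most $A$. Hence $z$ has spread at most $A^2$, and $\ip{\nu^*}{z}=1$ gives $A^{-2}\leq z_j\leq A^2$. The vector $P_u/\nu^*$ is proportional to $e^{-c(X_t)/\varepsilon}(f^*)^{-(r-u)}(f^t)^{-u}$. Its spread is at most $\kappa A^r=\kappa^2$, so $P_u\geq\kappa^{-2}\nu^*$. The derivative in \eqref{cov} is therefore at most
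\[
-A^{-2}\min_a\sum_jP_{u,j}(z_j-a)^2\leq-A^{-2}\kappa^{-2}\chi^2(\nu^t,\nu^*).
\]
Integrating over $[0,r-1]$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{stability}]
Let $p^i=p(X_i,N^+)$ and $b=r/(1-r)\in[r,1]$. The equations for $N^+$ and $N$ read
\[
N^+_j=3+\sum_{i\leq n+1}p^i_j,\qquad N^+_j(1+d_j)^b=\frac3{1+d_j}+\sum_{i\leq n}\frac{p^i_j}{1+\ip{p^i}{d}}.
\]
Subtract them, multiply by $d_j$ and sum over $j$:
\begin{equation}\label{loo}
-\ip{p^{n+1}}{d}=\sum_{i\leq n}\frac{\ip{p^i}{d}^2}{1+\ip{p^i}{d}}+3\sum_j\frac{d_j^2}{1+d_j}+\sum_jN^+_jd_j\big((1+d_j)^b-1\big).
\end{equation}
All terms on the right are nonnegative. With $a=\|d\|_\infty$ we get $3a^2/(1+a)\leq a$, so $a\leq1/2$. The mean value theorem then gives $d_j((1+d_j)^b-1)\geq\frac23rd_j^2$. Define
\[
H=\sum_{i\leq n+1}p^i(p^i)^\top+\operatorname{diag}(2+rN^+_j),\qquad \ell_i=(p^i)^\top H^{-1}p^i,\qquad\ell=\ell_{n+1}.
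\]
Since $\ip{p^{n+1}}{d}^2\leq\sum_jd_j^2$, equation \eqref{loo} implies
\[
\tfrac23d^\top Hd\leq|\ip{p^{n+1}}{d}|\leq\sqrt{\ell\,d^\top Hd}.
\]
Thus $d^\top Hd\leq\frac94\ell$, and both inequalities of the lemma follow. Finally $\sum_i\ell_i=\operatorname{tr}(H^{-1}\sum_ip^i(p^i)^\top)\leq J$, and the $\ell_i$ are exchangeable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm4}]
\emph{Upper bound.} If $\kappa\leq\rho J$, run $\lfloor T/\kappa\rfloor$ sparse steps. Otherwise use $\lfloor T/J\rfloor$ samples, with dense steps if $r\geq1/2$ and with \eqref{batch} if $r<1/2$. Theorems~\ref{thm1} and~\ref{thm3} give the claim.

\emph{Construction.} Splitting a point $y_j$ into copies with the same cost splits $\nu^*_j$ in proportion to the prior, by Proposition~\ref{fixed}. Merging the copies can only decrease the error. At the price of a universal factor, we may thus assume that $J$ is a power of two.

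Let $\beta$ be uniform. Divide $\{1,\dots,J\}$ into consecutive blocks of size $B$, a power of two with $2\leq B\leq J$. For $\tau\in\{\pm1\}^{J/2}$, define signs $s_{2k-1}=\tau_k$ and $s_{2k}=-\tau_k$. A sample $X\sim\mu_\tau$ is a set with one element in each block. These elements are independent, with
\[
\mathbb P(j\in X)=\frac{1+\delta s_j}B,\qquad 0<\delta\leq\delta_0:=\min\Big\{\frac12,\sqrt{\frac{JB}{96T}}\Big\}.
\]
We attach to each sample an independent uniform label in $[0,1]$, so that equality tests reveal nothing. The cost is $c_j(x)=R'\,1\{j\notin x\}$, with $0<R'\leq R$. As $J$ queries determine the set $X$, the claim on the sample model will follow from the query bounds.

By symmetry and uniqueness, $\nu^*_j=(1+\zeta s_j)/J$, where $\zeta\in(-1,1)$ does not depend on $\tau$. Put
\[
\theta=\tanh((1-r)\artanh\zeta),\qquad\lambda=\frac{e^{R'/\varepsilon}-1}{B+e^{R'/\varepsilon}-1},\qquad u=\lambda\frac BJ\sum_{j\in X}s_j.
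\]
Then $(\nu^*_j)^{1-r}$ is proportional to $1+\theta s_j$. Summing the fixed-point equation against $s$ gives
\begin{equation}\label{scalar}
\zeta=\E\frac{\theta+u}{1+\theta u},\qquad \E u=\lambda\delta,\qquad\E u^2\leq\lambda^2\delta^2+\lambda^2B/J.
\end{equation}
If $|\zeta|\leq1/2$, then $|\artanh\zeta|\leq2|\zeta|$. As $\tanh$ is $1$-Lipschitz, in that case
\begin{equation}\label{lip}
|\zeta-\theta|\leq2r|\zeta|,\qquad|\theta|\leq2|1-r|\,|\zeta|.
\end{equation}

\emph{The risk is at least $\zeta^2/32$.} We use Assouad's method \citep[see][Chapter 2]{tsybakov2009}. Strengthen the query $(i,j)$ so that it returns the intersection of $X_i$ with the pair $\{2k-1,2k\}$ containing $j$. We may assume that no such query is repeated. Call a nonempty answer a \emph{hit}, and let $H_k$ be the number of hits in pair $k$.

A \emph{cell} is a sample together with a block. It contains $B/2$ pairs and yields at most one hit. A query preceded by fewer than $B/4$ queries in its cell is a hit with conditional probability at most $4/B$. Every other hit lies in a cell that received more than $B/4$ queries. Hence $\sum_k\E_\tau H_k\leq8T/B$.

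Given the past, the probability of a hit does not depend on $\tau$. A hit in pair $k$ returns $2k-1$ with probability $(1+\delta\tau_k)/2$. Let $\mathbb P_\tau$ be the law of the transcript, and let $\tau^k$ be $\tau$ with its $k$th sign reversed. The log-likelihood ratio has bounded increments and the number of queries is integrable, so the chain rule gives
\[
\KL(\mathbb P_\tau,\mathbb P_{\tau^k})=\delta\log\frac{1+\delta}{1-\delta}\ \E_\tau H_k\leq3\delta^2\E_\tau H_k.
\]
The average over $k$ and $\tau$ is at most $48\delta^2T/(JB)\leq1/2$. By Pinsker's inequality, the average total variation distance is at most $1/2$. So any guess of $\tau_k$ is wrong with average probability at least $1/4$.

Guess $\tau_k$ by the sign of $\zeta(\hat\nu_{2k-1}-\hat\nu_{2k})$. Each wrong guess contributes at least $2|\zeta|/J$ to $\|\hat\nu-\nu^*\|_1$. The average $\ell_1$ risk is thus at least $|\zeta|/4$, and Pinsker's and Jensen's inequalities give the bound $\zeta^2/32$.

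\emph{First lower bound.} Let $B$ be the largest power of two not exceeding $\max\{2,L\}$. Then $B\leq\min\{J,\kappa\}$. Since $\kappa\geq2$, every $\lambda\in(0,1/3]$ is obtained for some $R'\leq R$. Choose $\lambda^2=L/(18B)$. This lies in $[\rho/18,1/9]$, because $2\rho\leq L<2B$. Choose $\delta=\min\{\delta_0,\rho/\lambda\}$ and put $a=\lambda\delta$. Then
\[
a\leq\rho,\qquad\E u^2\leq2\rho,\qquad a^2\geq\frac1{1728}\min\Big\{\rho^2,\frac{JL}T\Big\}.
\]
Equation \eqref{scalar} can be rewritten as
\[
a=\zeta-\theta+\theta^2a+\theta\,\E\frac{(1-\theta^2)u^2}{1+\theta u}.
\]
Since $(1-\theta^2)/(1+\theta u)\leq2$, we get $a\leq|\zeta-\theta|+5\rho|\theta|$. If $|\zeta|\leq1/2$, then \eqref{lip} and $\rho|1-r|\leq r$ give $a\leq12r|\zeta|$. The same holds if $|\zeta|>1/2$, because $a\leq r$. So $\zeta^2\geq a^2/(144r^2)$, as required.

\emph{Second lower bound.} Take $B=J$, $R'=R$ and $\delta=\delta_0$. Then $|u|=\lambda\geq1/3$ and $1-\lambda^2\leq2J/\kappa\leq2/r$. Equation \eqref{scalar} becomes
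\[
\zeta=\lambda\delta+\theta(1-\lambda^2)\,\E\frac1{1+\theta u}.
\]
If $|\zeta|\leq1/(4r)$, then $|\theta|\leq2r|\zeta|\leq1/2$ by \eqref{lip}, and so $\lambda\delta\leq|\zeta|+4|\theta|/r\leq9|\zeta|$. In all cases $|\zeta|\geq\min\{1/(4r),\delta_0/27\}$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{exact}]
The upper bound is Theorem~\ref{thm2}. For the lower bound, let $\mu$ be a positive measure of mass one on $\{1,\dots,J\}$, let $\beta$ be uniform, and let $c_j(x)=R\,1\{x\neq j\}$. The objective at $\nu=\mu$ is at most $(\varepsilon+\eta)\log J$, and at any $\nu$ it is at least $R\|\nu-\mu\|_1/2$. So $\nu^*\to\mu$ as $R\to\infty$.

Suppose that for each $R$ some estimator has risk at most $A$ for all such $\mu$. By convexity of the loss we may take it deterministic, and it is then a map from a finite set to $\Delta$. These maps converge along a sequence $R\to\infty$. The limit satisfies $\E\chi^2(\hat\nu,\mu)\leq A$ for every positive $\mu\in\Delta$. The minimax risk of this multinomial problem is $(J-1)/n$ \citep{olkin1979}: the empirical frequencies have this constant risk, and are Bayes for the uniform prior. Hence $A\geq(J-1)/n$.
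\end{proof}

\begin{proof}[Proof of Proposition~\ref{mixture}]
Let $\delta=(16n)^{-1/4}\leq1/2$, so that $\kappa^{-1/2}\leq\delta^2$. Samples lie in $\{\pm1\}$, and $\mu_\pm$ has mean $\pm\delta^2$. The target points are the pairs $(l,s)\in\{\pm1\}^2$, the cost is $R\,1\{x\neq l\}$, and the segment is
\[
\nu_\theta(l,s)=\tfrac14\big(1+\theta(\delta l+s/2)\big),\qquad\theta\in[-1,1].
\]
We have $0\leq\KL(\nu_\theta,\beta)\leq\chi^2(\nu_\theta,\beta)\leq\theta^2$.

Let $H$ be the entropy of $\mu_+$. Under any coupling of $\mu_+$ and $\nu_\theta$, the probability $q$ that $x\neq l$ is at least $\delta|\theta-\delta|/2$. By Fano's inequality, the mutual information is at least $H$ minus the binary entropy of $q$. That entropy is at most $aq+e^{-a}$ for every $a>0$. With $a=R/(2\varepsilon)$ we obtain
\[
\OT_\varepsilon(\mu_+,\nu_\theta)\geq\varepsilon H+R\delta|\theta-\delta|/4-\varepsilon\delta^2.
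\]
At $\theta=\delta$, the coupling $x=l$ gives $\OT_\varepsilon(\mu_+,\nu_\delta)\leq\varepsilon H$. So the optimal parameter $\theta_+$ satisfies $R\delta|\theta_+-\delta|/4\leq(\varepsilon+\eta)\delta^2$, and $\theta_+\geq\delta/2$. In the same way $\theta_-\leq-\delta/2$ for $\mu_-$. Comparing the means of $s$ shows that the two solutions are at $\ell_1$ distance at least $\delta/2$.

On the other hand, $\KL(\mu_+^{\otimes n},\mu_-^{\otimes n})\leq3n\delta^4=3/16$, so the two sample laws are within $1/2$ in total variation. Under one of them, $\|\hat\nu-\nu^*\|_1\geq\delta/4$ with probability at least $1/4$. By Pinsker's inequality, the risk is at least $\delta^2/128=1/(512\sqrt n)$.
\end{proof}

\end{document}
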